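# Optimal Stability Constants for Deep Graph Convolutional Networks: Depth, Width and Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Li, Feng and Zhuang bound the uniform stability of an $L$-layer graph convolutional network (GCN), trained by $T$ steps of SGD on $m$ samples, by $\frac{\eta G}{m}\sum_{t=1}^T(1+\eta\Lambda)^{t-1}$. When the filter, weights and features have norm at most one, their constants are $G=O(L)$ and $\Lambda=O(L^2)$. We determine the best possible $G$ and $\Lambda$ in this regime, up to absolute factors. For ELU neither constant can be improved. For tanh with symmetric normalization, width $2\le d\le L$ and spectral gap $\gamma$, the optimal $\Lambda$ is of order $(dL)^{3/4}+\sqrt L\min\{L,1/\gamma\}$. With random-walk normalization it is of order $\sqrt L\,d\log(1+L/d)$, whatever the gap. The lower bounds hold for the expected generalization gap itself, with the squared loss, on explicit graphs.

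## 1. Introduction

GCNs are a standard model for predicting node labels from a few labelled examples [1]. Algorithmic stability explains their generalization by measuring how much the trained network depends on one sample. Verma and Zhang [2] applied this method to a single layer. Yang, Li, Feng and Zhuang [3] extended it to any depth, for smooth activations such as ELU and tanh.

The bound of [3] has two constants. A prefactor $G$ measures the immediate influence of one sample, and a rate $\Lambda$ measures how fast training amplifies that influence. Both depend on the product of the filter norm, the weight norm and the Lipschitz constant of the activation. If this product exceeds one, the constants grow exponentially with depth. If it is below one, the network output decays exponentially. Normalized filters with spectrally normalized weights lie on the boundary, where [3] gives $G=O(L)$ and $\Lambda=O(L^2)$.

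These estimates do not distinguish ELU from tanh, a narrow network from a wide one, or an expander from a graph with a bottleneck. The relation between stability and over-smoothing is proposed in [3] as a direction for further work. In this paper we find the optimal constants on the boundary, and they depend on all three distinctions.

Our contributions are the following.

- For tanh, we lower both constants by polynomial factors in the depth, with explicit dependence on the width and the spectral gap.
- We prove matching lower bounds on the expected generalization gap. For ELU they show that the constants of [3] are optimal.
- We show that, for tanh, symmetric normalization has a polynomially larger worst-case rate than random-walk normalization, although its operator norm is never larger.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and reduces them to three lemmas. Section 5 constructs the extremal graphs, and Section 6 concludes. The lemmas are proved in the appendices.

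## 2. Related Work

**Algorithmic Stability.** The coupling argument for SGD that we use is due to Hardt, Recht and Singer [4]. Besides [3], which is the closest work, multi-layer GCNs were treated by Zhou and Wang [5] and by Cong, Ramezani and Mahdavi [6]. For the plain GCN with unit weight norms, the constants of [6] contain the square root of the maximum degree raised to the depth. Tang and Liu [7] study transductive SGD through the row-sum norm of the filter. These are upper bounds, and we know of no earlier matching lower bound for the depth dependence of GCN stability.

**Lower Bounds.** Zhang et al. [8] show that SGD with a constant step can amplify a perturbation exponentially on a specially designed nonconvex loss. We also exploit negative curvature, but must produce it inside a GCN with a prescribed activation. Lv [9] gives a lower bound on the Rademacher complexity of GCNs with one hidden layer. Ju et al. [10] give a spectral-norm lower bound for graph-level prediction. Neither concerns the training dynamics.

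**Over-smoothing and Signal Propagation.** Oono and Suzuki [11] quantify over-smoothing by the largest modulus of a non-unit eigenvalue of the filter, and we use the same parameter. For random networks without a graph, it is known that small signals keep deep sigmoidal networks with orthogonal weights nearly isometric [12], and that critical tanh signals decay like $k^{-1/2}$ at layer $k$ [13]. Singh and Singh [14] find that the mean square of the second input derivative grows linearly with depth at criticality. Our estimates combine deterministic counterparts of these effects with mixing on the graph.

## 3. Preliminaries and Notations

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Inequalities between vectors or matrices are entrywise.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L$ | number of layers ($K+1$ in [3]) |
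| $d$ | bound on the hidden widths |
| $\gamma$, $n$ | spectral gap, and $n=\min\{L,1/\gamma\}$ |
| $m,\eta,T$ | sample size, learning rate, number of steps |
| $\delta_x$ | indicator vector of node $x$ |
| $\Delta_i$ | degree of node $i$, including its self-loop |
| $\pi,\phi$ | on a connected graph, $\pi_i=\Delta_i/\sum_j\Delta_j$ and $\phi_i=\sqrt{\pi_i}$ |

### 3.1. Deep Graph Convolutional Networks

Let $A$ be the adjacency matrix of a finite simple graph. Put $\tilde A=A+I$ and $\tilde D=\operatorname{diag}(\Delta_i)$. The filter $g$ is one of
$$g_{\rm sym}=\tilde D^{-1/2}\tilde A\tilde D^{-1/2},\qquad g_{\rm rw}=\tilde D^{-1}\tilde A .$$
These matrices have the same eigenvalues. The graph has *gap at least $\gamma$* if every eigenvalue different from $1$ has modulus at most $1-\gamma$. As in [11], the graph may be disconnected. On a connected graph, the eigenvalue $1$ of $g_{\rm sym}$ is simple, with unit eigenvector $\phi$.

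Given features $X_0$, the network computes
$$Z_k=gX_{k-1}W_k,\qquad X_k=\sigma(Z_k),\qquad k=1,\dots,L,$$
where $W_L$ has one column. Its output at node $x$ is $f_x(\theta)=(X_L)_x$. The parameter $\theta=(W_1,\dots,W_L)$ carries the norm $\|\theta\|^2=\sum_k\|W_k\|_F^2$.

### 3.2. The SGD Algorithm

The training set $\mathcal S$ consists of $m\ge2$ independent node–label pairs from a distribution $\mathcal D$. Let $\Theta=\{\theta:\|W_k\|_2\le1\text{ for all }k\}$. Starting from a fixed $\theta_0\in\Theta$, SGD draws $(x_t,y_t)$ uniformly from $\mathcal S$ and sets
$$\theta_t=\Pi_\Theta\big(\theta_{t-1}-\eta\nabla_\theta\,\ell(f_{x_t}(\theta_{t-1}),y_t)\big).$$
Here $\Pi_\Theta$ is the Euclidean projection. In [3] the iterates are assumed to satisfy the norm bound. Whenever that assumption holds with bound one, the projection does nothing and the algorithms coincide.

Let $\epsilon_{gen}$ be the population risk minus the empirical risk of $\theta_T$, averaged over the draws of SGD. The *expected generalization gap* is $\bar\epsilon=\mathbb E_{\mathcal S}\,\epsilon_{gen}$.

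### 3.3. Uniform Stability

**Definition 1.** Let $\theta_T'$ be trained on $\mathcal S$ with its $i$-th sample removed. The uniform stability is
$$\mu_m=\sup_{\mathcal S,i,x,y}\big|\mathbb E\,\ell(f_x(\theta_T),y)-\mathbb E\,\ell(f_x(\theta'_T),y)\big| .$$

Replacing a sample changes the expected loss by at most $2\mu_m$. Hence $|\bar\epsilon|\le2\mu_m$ by [4, Theorem 2.2]. We study bounds of the form
$$\Psi(G,\Lambda)=\frac{\eta G}{m}\sum_{t=1}^T(1+\eta\Lambda)^{t-1}.$$

## 4. Main Results

### 4.1. Assumptions

**Assumption 1.** The activation is tanh or ELU, where $\mathrm{ELU}(t)=t$ for $t\ge0$ and $e^t-1$ for $t<0$.

**Assumption 2.** The loss $\ell:[-1,1]^2\to[0,M]$ is differentiable in the prediction. This derivative is bounded by $2$ and is $1$-Lipschitz in the prediction. An example is the squared loss $\frac12(\hat y-y)^2$.

**Assumption 3.** The features satisfy $\|X_0\|_F\le1$. The hidden widths are at most $d$, where $2\le d\le L$. The graph has gap at least $\gamma\in[0,1/2]$.

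The input dimension and the number of nodes are arbitrary. The value $\gamma=0$ allows every graph, and our upper bounds for $d=L$ hold for all widths. An *instance* is a choice of graph, widths, features, loss, distribution and initial point satisfying these assumptions.

### 4.2. Generalization Gap

**Table 2.** Optimal constants, with $n=\min\{L,1/\gamma\}$.

| Activation | Filter | $G$ | $\Lambda$ |
|---|---|---|---|
| ELU | either | $L$ | $L^2$ |
| tanh | $g_{\rm sym}$ | $\sqrt{dL}+n$ | $(dL)^{3/4}+n\sqrt L$ |
| tanh | $g_{\rm rw}$ | $d\log(1+L/d)$ | $\sqrt L\,d\log(1+L/d)$ |

**Theorem 1 (Optimal constants).** *There are absolute constants $c,C,L_0$ with the following properties. Fix the activation, the normalization, $L$, $d$ and $\gamma$, and take $G,\Lambda$ from Table 2.*

*(a) Every instance satisfies $|\bar\epsilon|\le2\mu_m\le\Psi(CG,C\Lambda)$ for all $m,\eta,T$.*

*(b) Let $L\ge L_0$ and $G',\Lambda'\ge0$. If every instance with the squared loss satisfies $\bar\epsilon\le\Psi(G',\Lambda')$ for all $m,\eta,T$, then $G'\ge cG$ and $\Lambda'\ge c\Lambda$. The same holds with $\mu_m$ in place of $\bar\epsilon$.*

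For comparison, Theorem 2 of [3] with $g_{\rm sym}$ has a prefactor of order $L$ and the rate $L\kappa_1+\kappa_2$, where $\kappa_1\asymp1$ and $\kappa_2\asymp L^2$.

**Remarks.**

- **Over-smoothing.** For tanh, $g_{\rm sym}$ and fixed width, the optimal rate has three regimes. It is $L^{3/2}$ for $L\le\gamma^{-1}$, then $\sqrt L/\gamma$ for $\gamma^{-1}\le L\le\gamma^{-4}$, and $L^{3/4}$ beyond. For ELU, a spectral gap does not improve the worst case.
- **Normalization.** For tanh at fixed width on arbitrary graphs, the rates are $L^{3/2}$ for $g_{\rm sym}$ and $\sqrt L\log L$ for $g_{\rm rw}$. A bound through the operator norm orders the filters the other way, since $\|g_{\rm sym}\|_2=1$ while $\|g_{\rm rw}\|_2$ is unbounded on stars. This does not conflict with the experiments of [3], whose random-walk filter has row sums $2$.
- **Width.** In [3], width enters only through the weight norms. For tanh it matters even when those norms are fixed.
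- **Training time.** Part (a) gives $\bar\epsilon=O(m^{-1/2})$ as long as $\eta T\le c\log m/\Lambda$. A smaller rate lengthens this guarantee by the same factor.

### 4.3. Stability Upper Bound

**Theorem 2.** *Every instance satisfies $\mu_m\le\Psi(CG,C\Lambda)$.*

The proof rests on the following lemma, proved in Appendices A and B. For tanh, a neuron has appreciable curvature only where it also damps the backward signal, and the total damping across layers is bounded.

**Lemma 1.** *For every node $x$, we have $\|\nabla f_x\|^2\lesssim G$ on $\Theta$, and $\nabla f_x$ is $C\Lambda$-Lipschitz on $\Theta$.*

*Proof of Theorem 2.* In every row of Table 2, $G\le\Lambda$. By Lemma 1, each sample loss is $C\sqrt G$-Lipschitz on $\Theta$ and has a $C\Lambda$-Lipschitz gradient.

Couple the two runs so that they draw the same sample, unless the first draws index $i$. In that case, which has probability $1/m$, the second draws independently. The projection is nonexpansive, so
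$$\mathbb E\|\theta_t-\theta_t'\|\le(1+C\eta\Lambda)\,\mathbb E\|\theta_{t-1}-\theta'_{t-1}\|+\frac{C\eta\sqrt G}{m}.$$
Iterate this inequality and multiply by $C\sqrt G$. ∎

### 4.4. Generalization Lower Bound

The coupled runs differ with probability at most $T/m$, so $m\mu_m\le M\min\{m,T\}$. Growth that is exponential in the training time $\tau=\eta T$ therefore requires many samples and many small steps. This motivates the limits in the next definition.

**Definition 2.** An instance *attains* $(G,\Lambda)$ if, with an absolute constant $c$, for every $\tau>0$,
$$\liminf_{m\to\infty}\ \liminf_{T\to\infty,\ \eta=\tau/T}\ m\bar\epsilon\ \ge\ cG\int_0^\tau e^{c\Lambda t}\,dt .$$

**Theorem 3.** *For $L\ge L_0$, $2\le d\le L$ and $0\le\gamma\le1/2$, there are instances with the squared loss that attain:*

1. *$(L,\ L^2)$, for ELU and either filter;*
2. *$\big(d\log(1+L/d),\ \sqrt L\,d\log(1+L/d)\big)$, for tanh and either filter;*
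3. *$(n,\ n\sqrt L)$, for tanh and $g_{\rm sym}$;*
4. *$\big(\sqrt{dL},\ (dL)^{3/4}\big)$, for tanh and $g_{\rm sym}$.*

*Proof of Theorem 1.* Part (a) follows from Theorem 2. For (b), suppose that an instance attains $(G_1,\Lambda_1)$. Passing to the limit in the assumed bound gives
$$cG_1\int_0^\tau e^{c\Lambda_1t}\,dt\le G'\int_0^\tau e^{\Lambda't}\,dt\qquad\text{for all }\tau>0.$$
Letting $\tau\to0$ gives $G'\ge cG_1$, and letting $\tau\to\infty$ gives $\Lambda'\ge c\Lambda_1$. Apply this to Theorem 3, using both items 3 and 4 for the second row of Table 2. The claim for $\mu_m$ follows from $\bar\epsilon\le2\mu_m$. ∎

We prove Theorem 3 in three steps.

- **Step 1:** Compute the gap when training starts at a stationary point of the population risk (Lemma 2).
- **Step 2:** Build such a point from three copies of a graph, so that gradients cancel and curvature survives (Lemma 3).
- **Step 3:** Choose the graph (Section 5).

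**Lemma 2.** *Let $\mathcal D$ have finitely many atoms, with probabilities $p_a$ and losses $\ell_a(\theta)$. Suppose that $\theta_0$ is interior to $\Theta$, that each $\ell_a$ is smooth near $\theta_0$, and that $\sum_ap_a\nabla\ell_a(\theta_0)=0$. Put $H=\sum_ap_a\nabla^2\ell_a(\theta_0)$ and $H_\tau=\int_0^\tau e^{-tH}dt$. Then the iterated limit in Definition 2 equals*
$$\sum_ap_a\big\langle\nabla\ell_a(\theta_0),H_\tau\nabla\ell_a(\theta_0)\big\rangle .$$

This is a finite-time form of the classical calculation behind Takeuchi's information criterion [15]. Appendix C gives the proof.

**The three-copy instance.** Take a connected graph with $g=g_{\rm sym}$, a node $x$, a number $0<\rho\le1/5$, and a nonzero vector $u_0\ge0$ with $\sqrt{d-1}\,\|u_0\|_2\le1/5$. For ELU we also require $u_0>0$. Put $z_0=-\rho\phi$. Let $a_0=0$ for tanh and $a_0=2$ for ELU.

The instance has three disjoint copies of the graph, indexed by $a\in\{a_0-1,a_0,a_0+1\}$. Copy $a$ has the $d$ feature columns
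$$[\,z_0,\ au_0,\ \dots,\ au_0\,].$$
Thus $\|X_0\|_F^2\le(3+14)/25<1$. Initialize at
$$W_1=\dots=W_{L-1}=\beta I_d,\qquad W_L=\beta(1,0,\dots,0)^\top,\qquad\beta=1-\frac1{2L}.$$
Note that $\beta^L\ge1/2$. At this point the columns evolve separately. Define
$$\zeta_k=\beta gz_{k-1},\qquad z_k=\sigma(\zeta_k),\qquad u_k=\sigma(\beta gu_{k-1}).$$
In copy $a$, the first hidden column is $z_k$ and the others are $au_k$. This uses that tanh is odd and that ELU is linear on the positive axis. All three copies of $x$ have the same output $f^*\in[-1/5,0]$.

The distribution $\mathcal D$ is supported on the three copies of $x$. Copies $a_0\pm1$ have probability $1/4$ each and label $f^*+1/2$. Copy $a_0$ has probability $1/2$ and label $f^*-1/2$.

Let $\Sigma_k=\operatorname{diag}\sigma'(\zeta_k)$. For $1\le j\le k\le L$ put
$$J_{k,j}=\frac{\partial\zeta_k}{\partial\zeta_j}=(\beta g\Sigma_{k-1})\cdots(\beta g\Sigma_j),\qquad\text{so that}\quad 0\le J_{k,j}\le g^{k-j}.$$
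We require the mixing condition
$$\delta_x^\top J_{k,j}\ge\tfrac16\phi_x\phi^\top\ \ \text{if }k-j\ge L/4,\qquad\quad\delta_x^\top g^t\le2\phi_x\phi^\top\ \ \text{if }t\ge L/4.\tag{H}$$

For tanh, the inequality $\tanh t\ge t\tanh't$ for $t\ge0$ gives $|\zeta_k|\ge J_{k,1}|\zeta_1|$. Since $|\zeta_1|=\beta\rho\phi$, condition (H) implies
$$|\zeta_{k,x}|\gtrsim\rho\phi_x\qquad(k\ge L/2).\tag{1}$$

**Lemma 3.** *Let $L\ge L_0$ and assume (H). Put $\chi=1$ for ELU and $\chi=\rho\phi_x$ for tanh, and let*
$$E=(d-1)\sum_{1\le j\le L/4}\langle\phi,u_{j-1}\rangle^2 .$$
*If $L\pi_x\chi$ exceeds a suitable absolute constant, the three-copy instance attains $(\pi_xE,\ L\pi_x^2\chi E)$.*

Appendix D gives the proof.

## 5. Extremal Graphs

We now prove the four items of Theorem 3. In each case $L\pi_x\chi\gtrsim L^{1/4}$, so the last hypothesis of Lemma 3 holds once $L_0$ is large.

Two facts about tanh will be used. First, $|\zeta_k|\le\rho\phi$ and $\tanh't\ge1-t^2$, so
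$$J_{k,j}\ge\tfrac12(g\Sigma)^{k-j},\qquad\Sigma=I-\rho^2\operatorname{diag}(\pi).\tag{2}$$
In particular, $J_{k,j}\ge\frac13g^{k-j}$ when $\rho^2=1/(25L)$.

Second, $\tanh t\ge t/\sqrt{1+t^2}$ for $t\ge0$. Hence, for $y_0>0$ and $0<b\le1$,
$$y_k\ge\tanh(by_{k-1})\ \text{ for all }k\quad\Longrightarrow\quad y_k^{-2}\le b^{-2k}(y_0^{-2}+k).\tag{3}$$

### 5.1. A Single Node: Items 1 and 2

For a single node both filters equal $1$, we have $\pi_x=1$, and the gap condition is vacuous. Take $u_0=1/(5\sqrt{d-1})$.

For ELU, take $\rho=1/(5L)$. Then $J_{k,j}\ge\frac12e^{-1/5}$, so (H) holds. Also $u_k=\beta^ku_0\ge u_0/2$, so $E\gtrsim L$. Lemma 3 gives item 1.

For tanh, take $\rho^2=1/(25L)$. Then (H) follows from (2), and $L\pi_x\chi\asymp\sqrt L$. By (3),
$$E\ge\sum_{1\le j\le L/4}\frac{d-1}{4\,(25(d-1)+j-1)}\gtrsim d\log(1+L/d).$$
Lemma 3 gives item 2.

### 5.2. A Clique with Pendant Leaves: Item 3

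In this example a clique stores a signal in entries small enough to escape damping, and releases it slowly to a hub.

Let $\nu=\lfloor\min\{n,L/16\}\rfloor$, so that $\nu\ge2$ and $\nu\asymp n$. Take a clique on $\nu$ nodes and attach $\nu^2$ leaves to one of them, the hub $x$. Let $\mathcal C$ be the rest of the clique. The degrees sum to $4\nu^2$. The hub, the leaves and $\mathcal C$ have $\pi$-masses at least $1/4$, $1/2$ and $1/8$, respectively.

*The gap.* Zero-sum vectors on the leaves have eigenvalue $1/2$, and zero-sum vectors on $\mathcal C$ have eigenvalue $0$. On vectors that are constant on each of the three classes, the eigenvalues $1\ge\lambda_2\ge\lambda_3$ sum to
$$\frac1{\nu^2+\nu}+\frac12+\Big(1-\frac1\nu\Big).$$
Deleting the hub from this $3\times3$ matrix leaves $\operatorname{diag}(1/2,\,1-1/\nu)$. Interlacing gives $\lambda_2\le1-1/\nu$, and the trace then gives $\lambda_3\ge-1/2$. The gap is therefore at least $1/\nu\ge\gamma$.

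*Condition (H).* Take $\rho^2=1/(25L)$. By symmetry, $(g^t)_{xi}/(\phi_x\phi_i)$ is constant on each class $\mathcal K$. Applying the gap to the restriction of $\phi$ to $\mathcal K$ shows that, for $t\ge L/4$, this constant differs from $1$ by at most
$$\frac{e^{-t/\nu}}{\phi_x\sqrt{\pi(\mathcal K)}}\le2\sqrt8\,e^{-4}<\frac12 .$$
Together with (2), this proves (H).

*The sum $E$.* Let $u_0$ equal $\omega=1/(5\sqrt{(d-1)(\nu-1)})$ on $\mathcal C$ and zero elsewhere. The common value $y_k$ of $u_k$ on $\mathcal C$ satisfies (3) with $b=\beta(1-1/\nu)$. For $k\le\nu$ we have $b^k\ge1/8$ and $k\le\omega^{-2}$, so $y_k\gtrsim\omega$.

Since $\phi_i=1/(2\sqrt\nu)$ on $\mathcal C$, it follows that $(d-1)\langle\phi,u_k\rangle^2\gtrsim1$ for $k\le\nu$. Thus $E\gtrsim n$. As $\pi_x\asymp1$ and $L\pi_x\chi\asymp\sqrt L$, Lemma 3 gives item 3.

### 5.3. A Cone over a Rook Graph: Item 4

This graph mixes in a bounded number of steps. Its hub is as heavy as it can be without damping the signal over $L$ layers.

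Let $r=\lceil\sqrt{L/d}\rceil\le2\sqrt{L/d}$. Join two cells of an $r\times r$ grid when they share a row or a column, and add a hub $x$ adjacent to all cells. Cells have degree $2r$ and the hub has degree $r^2+1\ge2r$. Consequently
$$\frac1{3r}\le\pi_x\le\frac1r,\qquad\pi_i\le\frac1{r^2}\ \ (i\ne x),\qquad\min_i\pi_i\ge\frac1{2r^2}.$$

*The gap.* Zero-sum vectors on the grid give the eigenvalues $(r-1)/(2r)$ and $-1/(2r)$. The two remaining eigenvalues are $1$ and $\frac1{r^2+1}-\frac1{2r}$. The gap is at least $1/2$.

*Condition (H).* Take $\rho^2=1/(25d)$. We have $g_{xi}/(\phi_x\phi_i)=1/(\pi_x\Delta_i)\le3/2$. Since $\phi^\top g=\phi^\top$, this gives
$$\delta_x^\top g^l\le\tfrac32\phi_x\phi^\top\qquad(l\ge1),\tag{4}$$
which contains the second half of (H). Also $(g_{\rm rw})_{ix}\le1/(2r)$ for every $i$, so
$$\big(\phi^\top\operatorname{diag}(\pi)g\big)_i=\phi_i\sum_j(g_{\rm rw})_{ij}\pi_j\le\frac{3}{2r^2}\phi_i .\tag{5}$$
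Telescoping and using (4) and (5), for $t\le L$ we obtain
$$\delta_x^\top\big(g^t-(g\Sigma)^t\big)\le\rho^2\sum_{l=1}^t\delta_x^\top g^l\operatorname{diag}(\pi)g^{t-l}\le\frac32\rho^2\Big(\frac{3L}{2r^2}+1\Big)\phi_x\phi^\top\le\frac16\phi_x\phi^\top .$$
On the other hand, $|(g^t)_{xi}-\phi_x\phi_i|\le2^{-t}$ and $\phi_x\phi_i\ge1/(4L)$. Hence $\delta_x^\top g^t\ge\frac12\phi_x\phi^\top$ for $t\ge L/4$ and $L\ge L_0$. Now (2) gives the first half of (H).

*The sum $E$.* Take $u_0=\rho\phi$, so that $u_k=|z_k|$. For $j\le L/4$, (1) and (4) give
$$\rho\phi_x\lesssim|\zeta_{L,x}|\le\delta_x^\top g^{L-j+1}u_{j-1}\le\tfrac32\phi_x\langle\phi,u_{j-1}\rangle .$$
Thus $E\gtrsim(d-1)\rho^2L\asymp L$. Finally,
$$\pi_xE\gtrsim L/r\asymp\sqrt{dL},\qquad L\pi_x\chi\asymp Lr^{-3/2}d^{-1/2}\asymp(dL)^{1/4}.$$
Lemma 3 gives item 4. This completes the proof of Theorem 3. ∎

## 6. Conclusion and Further Remarks

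At unit norms, the stability bound of [3] has optimal constants for ELU. For tanh it can be improved to the values in Table 2, and no further.

The lower bounds are not produced by the projection. Appendix C shows that, as $T\to\infty$, the projection acts only on an event whose probability is exponentially small in $m$. For $\tau\le1/(4L)$ it never acts in our examples, because one step moves each weight matrix by at most $2\eta$.

The results concern the worst case, and two questions remain open. First, our examples start at a saddle point of the population risk, and random initialization may give smaller rates. Second, they have three connected components. On a connected graph with a large gap, over-smoothing may obstruct the cancellation of gradients that we use, and we do not know the optimal rate there.

## Appendix A: Gradient and Hessian Computation

For a matrix $Y$ with rows indexed by nodes, let $|Y|$ be the vector of Euclidean row norms. Powers of such vectors are entrywise. We first assume that $\sigma$ is smooth, with $\sigma(0)=0$ and $|\sigma'|\le1$.

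Since $g\ge0$ and $\|W_k\|_2\le1$,
$$|X_k|\le|Z_k|\le g|X_{k-1}|\le g^k|X_0|\le\mathbf 1.\tag{A.1}$$
The last inequality holds because $g_{\rm sym}$ is a contraction of $\ell^2$ and $g_{\rm rw}$ is a contraction of $\ell^\infty$.

Fix a unit direction $V=(V_1,\dots,V_L)$ and put $v_j=\|V_j\|_F$. Dots denote derivatives along $\theta+tV$ at $t=0$. From $\dot Z_k=g\dot X_{k-1}W_k+gX_{k-1}V_k$ we get
$$|\dot X_k|\le|\dot Z_k|\le\sum_{j\le k}v_j\,g^{k-j+1}|X_{j-1}| .\tag{A.2}$$
Define
$$\Gamma_p=\max_{k\le L}\sum_{j\le k}\big\|g^{k-j+1}|X_{j-1}|\big\|_p^2 .$$
By Cauchy–Schwarz and (A.1),
$$\big\||\dot Z_k|\big\|_p^2\le\Gamma_p,\qquad\|\nabla f_x\|^2\le\Gamma_\infty\le L .\tag{A.3}$$

Let $P_k=\partial f_x/\partial X_k$ and $Q_k=P_k\odot\sigma'(Z_k)$. Then $P_L=\delta_x$ and $P_{k-1}=g^\top Q_kW_k^\top$. Hence
$$|P_{k-1}|\le g^\top|Q_k|,\qquad|Q_k|\le|P_k|\le(g^\top)^{L-k}\delta_x .\tag{A.4}$$
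The chain rule gives $\ddot f_x=S_1+S_2$, where
$$S_1=\sum_k\big\langle P_k,\ \sigma''(Z_k)\odot\dot Z_k\odot\dot Z_k\big\rangle,\qquad S_2=2\sum_k\big\langle Q_k,\ g\dot X_{k-1}V_k\big\rangle .\tag{A.5}$$
By (A.2) and (A.4),
$$|S_2|\le2\sum_kv_k\sum_{j<k}v_j\big(g^{L-j+1}|X_{j-1}|\big)_x\le2\sqrt{L\Gamma_\infty}.$$

In every row of Table 2, $\sqrt{LG}\lesssim\Lambda$. Since $\Theta$ is convex, Lemma 1 follows once we show that $\Gamma_\infty\lesssim G$ and $|S_1|\lesssim\Lambda$.

## Appendix B: Proof of Lemma 1

**ELU.** Suppose in addition that $|\sigma''|\le1$. By (A.1) and (A.2), $|\dot Z_k|\le\sqrt L\,g^k|X_0|$, and therefore $|\dot Z_k|^2\le L\,g^k|X_0|$. Then (A.4) gives
$$|S_1|\le L^2(g^L|X_0|)_x\le L^2 .$$
This estimate and (A.3) apply to mollifications of ELU, shifted to vanish at zero. These converge uniformly to ELU, together with their first derivatives. The gradient bound and the Lipschitz bound pass to the limit.

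**Two inequalities for tanh.** For $|t|\le1$ we have $\tanh^2t\le t^2-t^4/3$. Summing over the at most $d$ columns gives
$$|X_k|^2\le|Z_k|^2-\frac{|Z_k|^4}{3d}.\tag{B.1}$$
Put $U_k=Q_k\odot X_k$. We have $\sigma'=1-\sigma^2$, $\sigma''=-2\sigma\sigma'$ and $1-(\sigma')^2\ge\sigma^2$. Hence
$$|U_k|^2\le|P_k|^2-|Q_k|^2,\qquad|S_1|\le2\sum_k\big\langle|U_k|,|\dot Z_k|^2\big\rangle .\tag{B.2}$$

**Lemma 4.** *Let $0<a\le1$ and $b>0$. Suppose that $1\ge e_0\ge e_1\ge\dots\ge0$ and $e_{k-1}-e_k\ge\min\{ae_k^2,be_k\}$. Then*
$$\sum_{k=0}^{L-1}e_k\le1+\frac1b+\frac2a\log(1+aL).$$

*Proof.* The indices $k\ge1$ with $e_{k-1}-e_k\ge be_k$ contribute at most $1/b$. List the values at the other positive indices as $y_1\ge y_2\ge\cdots$, and put $y_0=1$. Then $y_{i-1}\ge y_i+ay_i^2$, so $1/y_i\ge1/y_{i-1}+a/2$. Sum the resulting bound $y_i\le(1+ai/2)^{-1}$. ∎

**tanh with $g_{\rm rw}$.** Put $e_k=\||X_k|\|_\infty^2$. Applying (B.1) at a row of maximal norm gives $e_{k-1}-e_k\ge e_k^2/(3d)$. Lemma 4 with $b=1$ yields
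$$\Gamma_\infty\le\sum_{k<L}e_k\lesssim d\log(1+L/d).$$

Put $p_k=\||P_k|\|_1$. The matrix $g^\top$ preserves the $\ell^1$ norm of nonnegative vectors, so $p_{k-1}\le\||Q_k|\|_1\le p_k\le1$. By (B.2), $|U_k|^2\le2|P_k|\odot(|P_k|-|Q_k|)$. Two applications of Cauchy–Schwarz give
$$\sum_k\big\||U_k|\big\|_1\le\sum_k\sqrt{2(p_k-p_{k-1})}\le\sqrt{2L}.$$
Thus $|S_1|\le2\sqrt{2L}\,\Gamma_\infty\lesssim\Lambda$. For arbitrary widths, use $\Gamma_\infty\le L$ instead.

**tanh with $g_{\rm sym}$.** Restrict to the component of $x$. Since $\|P_{k-1}\|_F\le\|Q_k\|_F$, the first inequality in (B.2) telescopes. With (A.4) it gives
$$\sum_{k\le l}\|U_k\|_F^2\le\|P_l\|_F^2\le\|g^{L-l}\delta_x\|_2^2 .\tag{B.3}$$
The second inequality in (B.2), together with (A.3), gives
$$|S_1|\le2\Gamma_4\sum_k\|U_k\|_F .\tag{B.4}$$
Since $\Gamma_\infty\le\Gamma_4\le L$, we obtain $|S_1|\le2L^{3/2}$ for all widths and graphs. This settles the cases $d=L$ and $n=L$. From now on assume $n=1/\gamma<L$.

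*Step 1: the forward signal.* Put $s=\|\phi\|_4^2\in[\pi_x,1]$ and $e_k=\|X_k\|_F^2$. Write $|X_{k-1}|=h\phi+w$ with $w\perp\phi$, and let $y=g|X_{k-1}|$. The function $t^2-t^4/(3d)$ increases on $[0,1]$, so (A.1) and (B.1) give $e_k\le\|y\|_2^2-\|y\|_4^4/(3d)$. Therefore
$$e_{k-1}-e_k\ge\gamma\|w\|_2^2+\frac{\|y\|_4^4}{3d}.$$
If $\|w\|_2^2\ge se_{k-1}/4$, the first term is at least $\gamma se_k/4$. Otherwise $h^2\ge3e_{k-1}/4$, and
$$\|y\|_4\ge h\sqrt s-\|w\|_2\ge\tfrac13\sqrt{se_{k-1}}.$$
So Lemma 4 applies with $a=s^2/(243d)$ and $b=\gamma s/4$.

Every vector $u$ satisfies $\|g^tu\|_4\le(\sqrt s+(1-\gamma)^t)\|u\|_2$. It follows that
$$\Gamma_4\le2n+2s\sum_{k<L}e_k\lesssim n+\frac ds\log\Big(1+\frac{s^2L}{d}\Big).$$
Using $\log(1+t)\le t^{1/2}$ and $\log(1+t)\le4t^{1/4}$, respectively, we obtain
$$\Gamma_4\lesssim n+\sqrt{dL},\qquad\sqrt s\,\Gamma_4\lesssim n+d^{3/4}L^{1/4}.\tag{B.5}$$
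In particular, $\Gamma_\infty\lesssim G$.

*Step 2: the backward signal.* The right side of (B.3) is at most $s+e^{-2(L-l)/n}$. Divide the layers into blocks $i=0,1,\dots$, where block $i$ consists of the $k$ with $i\lceil n\rceil\le L-k<(i+1)\lceil n\rceil$.

If $e^{-2i}>s$, Cauchy–Schwarz bounds the sum of $\|U_k\|_F$ over block $i$ by $\sqrt{2\lceil n\rceil}\,e^{-i}$. All remaining blocks together contribute at most $\sqrt{2sL}$. Thus
$$\sum_k\|U_k\|_F\lesssim\sqrt n+\sqrt{sL}.$$

Combining this with (B.4) and (B.5),
$$|S_1|\lesssim\sqrt n\,\big(n+\sqrt{dL}\big)+\sqrt L\,\big(n+d^{3/4}L^{1/4}\big)\lesssim n\sqrt L+(dL)^{3/4}.$$
The last step uses $\sqrt{nd}\le n+d$ and $n,d\le L$. ∎

## Appendix C: Proof of Lemma 2

Constants in this appendix may depend on the instance and on $\tau$. Choose a closed ball $\mathcal B$ around $\theta_0$, inside the interior of $\Theta$, on which all $\ell_a$ are smooth.

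For a probability vector $\hat p$, consider the gradient flow of $\sum_a\hat p_a\ell_a$ started at $\theta_0$. For $\hat p=p$ this flow is constant. Hence there is a neighbourhood $\mathcal N$ of $p$ for which the flows remain in the concentric ball of half the radius up to time $\tau$. Their endpoint $\Phi(\hat p)$ is smooth on $\mathcal N$.

Put $\xi=\sum_a(\hat p_a-p_a)\nabla\ell_a(\theta_0)$. The linearized flow is $\psi'=-H\psi-\xi$ with $\psi(0)=0$. Therefore
$$\Phi(\hat p)=\theta_0-H_\tau\xi+O(\|\hat p-p\|^2).$$

Fix a sample whose empirical distribution $\hat p$ lies in $\mathcal N$, and let $T\to\infty$ with $\eta=\tau/T$. Until SGD leaves $\mathcal B$, it is the Euler scheme for this flow plus a martingale with $T$ increments of size $O(\eta)$. Doob's inequality and the discrete Grönwall inequality bound its maximal distance from the flow by $O(T^{-1/2})$ in probability. So, with probability tending to one, SGD stays in $\mathcal B$ and is never projected. Moreover $\theta_T\to\Phi(\hat p)$ in probability.

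The loss is bounded, so
$$\epsilon_{gen}\ \longrightarrow\ \sum_a(p_a-\hat p_a)\,\ell_a(\Phi(\hat p))=\sum_a(p_a-\hat p_a)\,\ell_a(\theta_0)+\langle\xi,H_\tau\xi\rangle+O(\|\hat p-p\|^3).$$

For fixed $m$ there are finitely many samples, so this limit may be averaged over $\mathcal S$. The event $\hat p\notin\mathcal N$ has exponentially small probability in $m$ and contributes $o(1/m)$. The linear term has mean zero, and the remainder has mean $O(m^{-3/2})$. Finally, $\xi$ is an average of $m$ independent centred gradients, so
$$\mathbb E\langle\xi,H_\tau\xi\rangle=\frac1m\sum_ap_a\big\langle\nabla\ell_a(\theta_0),H_\tau\nabla\ell_a(\theta_0)\big\rangle .\qquad∎$$

## Appendix D: Proof of Lemma 3

Write $f_a$ for the output at $x$ in copy $a$. The initial point is interior to $\Theta$, and the functions $f_a$ are smooth near it. For ELU, smoothness holds because no pre-activation vanishes there.

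**Stationarity.** At $\theta_0$, the backward matrix $Q_k$ is supported on its first column. This column is the same in all three copies, namely
$$q_k=\kappa J_{L,k}^\top\delta_x\ge0,\qquad\kappa=\sigma'(\zeta_{L,x})\in[1/2,1].$$
Since $\nabla_{W_k}f=(gX_{k-1})^\top Q_k$, we have
$$\nabla f_a(\theta_0)=V^0+aV .$$
Here $V^0$ is supported on the entries $(1,1)$. The direction $V$ is supported on the entries $(i,1)$ with $i\ge2$, and $V_k(i,1)=\langle q_k,gu_{k-1}\rangle$. The population gradient is therefore
$$-\tfrac18\big(\nabla f_{a_0-1}-2\nabla f_{a_0}+\nabla f_{a_0+1}\big)=0,$$
and Lemma 2 applies.

**Reduction to one direction.** The matrix $H_\tau$ is positive definite, the residuals are $\pm1/2$, and the copy index has variance $1/2$. So the limit in Lemma 2 is at least $\frac18\langle V,H_\tau V\rangle$. Jensen's inequality for the spectral measure of $H$ gives
$$\frac18\langle V,H_\tau V\rangle\ge\frac{\|V\|^2}{8}\int_0^\tau e^{\lambda t}\,dt,\qquad\lambda=-\frac{\langle V,HV\rangle}{\|V\|^2}.\tag{D.1}$$

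Moving along $V$ leaves hidden columns $2,\dots,d$ unchanged. Hence $f_a(\theta_0+tV)=F(at)$, where $F(t)=f_1(\theta_0+tV)$ and $F'(0)=\|V\|^2$. Differentiate the population risk twice along this line. Using $\sum_ap_aa^2\le5$, we obtain
$$\langle V,HV\rangle\le5\|V\|^4-\tfrac14F''(0).\tag{D.2}$$

**The size of $V$.** Put
$$b_{k,j}=\sqrt{d-1}\,\delta_x^\top J_{k,j}\,gu_{j-1}\ge0,\qquad h_j=\sqrt{d-1}\,\langle\phi,u_{j-1}\rangle .$$
Then $\|V\|^2=\kappa^2\sum_jb_{L,j}^2$ and $E=\sum_{j\le L/4}h_j^2$. By (H),
$$\tfrac16\phi_xh_j\le b_{k,j}\le2\phi_xh_j\qquad(k-j\ge L/4).\tag{D.3}$$
If $i\le L/4<j$, then $u_{j-1}\le g^{j-i}u_{i-1}$, so (H) gives $b_{L,j}\le2\phi_xh_i$. Averaging the square over $i$ yields $b_{L,j}^2\lesssim\pi_xE/L$ for $j>L/4$. Together with (D.3), this proves
$$\|V\|^2\asymp\pi_xE .\tag{D.4}$$

**The curvature.** Differentiate along $V$ in copy $1$. The term $S_2$ in (A.5) vanishes, because $\dot X_{k-1}$ is supported on its first column and the first row of $V_k$ is zero. Thus
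$$F''(0)=\sum_{k,i}q_{k,i}\,\frac{\sigma''(\zeta_{k,i})}{\sigma'(\zeta_{k,i})}\,\dot\zeta_{k,i}^2,\qquad\dot\zeta_{k,x}=\kappa\sum_{j\le k}b_{L,j}b_{k,j}.$$
All entries of $\zeta_k$ are negative. The ratio $\sigma''/\sigma'$ is therefore $1$ for ELU and $2\tanh|\zeta_{k,i}|$ for tanh, so every summand is nonnegative.

Keep only the terms with $i=x$ and $L/2\le k\le3L/4$. For these terms, (H) gives $q_{k,x}\gtrsim\pi_x$, and (D.3) gives $\dot\zeta_{k,x}\gtrsim\pi_xE$. The ratio $\sigma''/\sigma'$ is at least $c\chi$, by (1) in the case of tanh. Hence
$$F''(0)\gtrsim L\pi_x\chi\,(\pi_xE)^2 .$$

By (D.2) and (D.4), $\lambda\ge(cL\pi_x\chi-C)\,\pi_xE$. When $L\pi_x\chi$ is large enough, $\lambda\gtrsim L\pi_x^2\chi E$. Substituting this and (D.4) into (D.1) proves the lemma. ∎
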